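# Sharp Bounds on Mispricing in Markets with Imperfectly Discerning Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competitive market of Antler and Spiegler (2024), consumers infer hidden charges from prices through subjective causal models, each of which is correct on average. We ask how far such a market can depart from rational expectations, in the worst case over finite environments. We assume homogeneous tastes, constant pass-through from prices to hidden charges, and enough consumers of each type to absorb supply. Given the number of inference steps that each model may take, we find the exact maximal ratio of equilibrium to rational-expectations price volatility. Each model receives a weight, and the ratio is finite if and only if the weights sum to less than one. In the original specification with $K\ge2$ coarse models, it equals $(1+\sqrt K)/(3-\sqrt K)$ up to $K=8$ and is infinite from $K=9$ on. In that specification, three non-rational models can already price a rare favorable event at a fractional power of its probability, and the same weights give the exact exponent. When the number of steps is unrestricted, we characterize all joint distributions of prices and fundamentals that equilibria can approximate.

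## 1 Introduction

A long-standing defense of rational expectations holds that people need not forecast correctly, as long as their errors are not systematic (Muth (1961)). A long-standing objection is that markets do not average opinions: a scarce good goes to those who think most highly of it (Miller (1977), Harrison and Kreps (1978)). Which argument prevails is a quantitative matter. If every participant is right on average, how wrong can the market be?

Antler and Spiegler (2024), henceforth AS, provide a setting in which this question has a precise meaning. Firms collect a headline price and a hidden add-on charge. Consumers predict the add-on from the price by fitting subjective causal models to correct long-run data. Every model delivers unbiased forecasts, but in each state the most optimistic one sets the price. A higher price attracts less exploitative firms, which improves the data that all consumers use. AS summarize this loop by a Bellman equation, and show that adding models raises prices. Their bounds on prices use only the range or the mean of the fundamentals, and their extremal example needs an unbounded number of models.

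In this paper, we determine what a given number of models can do. We keep the demand side of AS, in which tastes are homogeneous and each cognitive type can absorb the entire supply. We let a unit increase in the price lower the average add-on by a constant $\delta\in(0,1)$; AS have $\delta=\frac12$. We classify models by their *depth*, the number of inference steps between the price and the add-on. A rational consumer has depth zero, and a coarse consumer, who ignores some variables, has depth one. Our bounds are worst cases over all finite environments and all models of given depths.

Our first result is an exact formula for the largest factor by which the market can magnify rational-expectations price fluctuations. We assign a *weight* to every depth, and the factor is finite if and only if the weights of the models in the market sum to less than one. When $\delta=\frac12$ and fluctuations are measured by standard deviation, rational consumers weigh nothing, a coarse model weighs $\frac19$, and the weight rises toward $\frac14$ with depth. Thus, eight coarse models always obey a variance bound, whereas nine need not obey any.

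Our second result concerns the level of prices. Suppose there are more than $1/\delta$ non-rational models. Then the highest expected price, measured from the lowest rational-expectations price, is within constant factors of a rank-dependent expectation with a power weighting function. The exponent is found by setting the total weight equal to one. With nine coarse models and $\delta=\frac12$, a favorable event of probability $\varepsilon$ can raise the expected price by order $\sqrt\varepsilon$, and no more. The market overweights small probabilities, although none of its participants does.

Our third result removes the restriction on depth. Two families of inequalities then characterize the joint distributions of prices and fundamentals that can be approximated with $K$ models. They yield an exact formula for the highest expected price.

The method applies to other market structures as well. When cognitive types are many and small, the number of consumers per buyer replaces the number of models in the bound on upward price deviations. We also obtain the exact variance bound for the dynamic asset market of Eyster and Piccione (2013).

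## 2 The Model

Let $\Theta\subseteq\Theta_1\times\dots\times\Theta_n$ be a finite set of states, with a strictly positive distribution $\mu$. Expectations and the norms $\|f\|_p=(E|f|^p)^{1/p}$ refer to $\mu$. For $M\subseteq\{1,\dots,n\}$, write $E_Mf=E[f\mid\theta_M]$. Let $x_+=\max\{x,0\}$.

*Supply*

A unit mass of firms can each supply one unit at cost $c$. In state $\theta$, a firm of type $\pi\in[0,1]$ receives the price $\phi$ and an add-on $q=\pi S(\theta)$, where $S(\theta)>0$. It is active if $\phi+q\ge c$. We assume $\Pr(\pi>x)=(1-x)^\eta$ for some $\eta>0$, and set $\delta=\eta/(1+\eta)$. Then $E[\pi\mid\pi\ge x]=1-\delta+\delta x$. When some firms are active and others are not, the average add-on is therefore

$$\bar q(\theta)=(1-\delta)S(\theta)+\delta(c-\phi).\tag{1}$$

We call $\delta$ the *pass-through*. AS take $\pi$ to be uniform, which gives $\delta=\frac12$.

*Demand*

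Consumers value the product at $v^*=c+\Delta$, where $\Delta>0$. There are $K\ge2$ cognitive types, each of mass greater than one. A type is a directed acyclic graph (DAG) over $\phi$, $q$ and some state variables, with no link from $\phi$ or $q$ into a state variable. The DAG is *perfect*: any two parents of a node are linked. The consumer forms his belief by multiplying the objective distributions of each variable given its parents (Spiegler (2016)), and then conditions on the price.

**Lemma 1.** *For every perfect DAG, there are $L\ge0$ and sets $M_1,\dots,M_L$ such that, whenever the price reveals the state, the consumer's add-on forecast is $B\bar q$, where $B=E_{M_L}\cdots E_{M_1}$.*

Proofs that do not appear in the text are in the Appendix. The smallest such $L$ is the type's *depth*. A rational type has depth zero. The *coarse* type $M$ of the basic AS model has $B=E_M$. The chain

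$$\phi\leftarrow\theta_L\to\theta_{L-1}\to\dots\to\theta_1\to q\tag{2}$$

has $B=E_{\{L\}}\cdots E_{\{1\}}$. Every type is unbiased, in the sense that $E[Bf]=Ef$ for all $f$.

*Equilibrium*

Let $h(\theta)$ be the price, and let $u=v^*-\bar q$ be the product's true net value. Define $r=c+\Delta/(1-\delta)-S$. Following AS, we study the limit of fully revealing interior equilibria as taste differences vanish. In this limit, the price equals the highest willingness to pay. Together with (1), this gives

$$h=\max_kB_ku,\qquad u=(1-\delta)r+\delta h,\tag{3}$$

which we take as the definition of equilibrium. For $\delta=\frac12$, it is the Bellman equation of AS.

Substituting either equation into the other gives a monotone contraction. Hence, the solution is unique and lies between $\min r$ and $\max r$. It is interior whenever

$$S^{\max}-S^{\min}<\Delta/(1-\delta)<S^{\min}.\tag{4}$$

Equation (3) commutes with increasing affine transformations, and any function $r$ is consistent with (4) after such a transformation. We therefore treat $r$ as arbitrary, and refer to $(\Theta,\mu,r)$ and a list of types as a *market*. AS also require $\Theta$ to be the entire product set and $S$ to be one-to-one. The Appendix shows that all our examples are limits of markets with these properties.

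### 2.1 Rational Expectations Benchmark

If all consumers are rational, then $h=u=r$. Thus, $r$ is the rational-expectations price.

If all consumers share one model, then $h=(1-\delta)\sum_{j\ge0}\delta^jB^{j+1}r$. This price has the same mean as $r$ and a weakly lower variance, however wrong the model is.

In general, $h\ge B_1u$ implies $Eh\ge Eu\ge Er$. A buyer's loss in each state is $h-u=(1-\delta)(h-r)$, and the average add-on falls short of its rational-expectations level by $\delta(h-r)$. Bounds on prices are therefore also bounds on these quantities.

## 3 Analysis

A market has *depth profile* $(L_1,\dots,L_K)$ if each type $k$ has depth at most $L_k$. For $p>1$, the *amplification factor* of a profile is

$$\Lambda_p=\sup\frac{\|h-Er\|_p}{\|r-Er\|_p},$$

where the supremum is over all markets with this profile and non-constant $r$.

For $s,t\in[0,1]$, let

$$H(s,t)=s^{1/p}t^{1-1/p}+(1-s)^{1/p}(1-t)^{1-1/p}.$$

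Note that $H(s,t)\le H(s,s)=1$. Define

$$\Gamma_0(s)=s,\qquad\Gamma_L(s)=\max_{t\in[0,1]}H(s,t)^p\,\Gamma_{L-1}(t).\tag{5}$$

**Definition 1.** The *weight* $\omega_L(p)$ of depth $L$ is the solution $s\in[0,1]$ of $\delta^p\Gamma_L(s)=s$.

**Lemma 2.**

*(i) $\Gamma_L$ is continuous, concave and non-decreasing, and $s\le\Gamma_L(s)\le\Gamma_{L+1}(s)\le1$. For $s\in(0,1)$, the maximum in (5) is attained at some $t\in[s,1)$.*

*(ii) The weight is unique and continuous in $p$, and $\delta^p\Gamma_L(s)\ge s$ if and only if $s\le\omega_L(p)$. There is $e_L>0$, depending also on $\delta$ and $p$, such that for all $s$,*

$$\delta^p\Gamma_L(s)-s\le-e_L\,(s-\omega_L(p)).\tag{6}$$

*(iii) $0=\omega_0<\omega_1\le\omega_2\le\dots\le\delta^p$, and*

$$\omega_1(p)=\frac{b_p\delta^p}{b_p\delta^p+1-\delta},\qquad\text{where }b_p=\frac{(p-1)^{p-1}}{p^p}.$$

*(iv) For $p=2$, $\Gamma_L(s)=\cos^{2L+2}\big(\arccos(\sqrt s)/(L+1)\big)$.*

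The next lemma explains these objects. It bounds a type's valuations on any set of states, such as the set in which he buys, in terms of the share of the true value that lies in this set.

**Lemma 3.** *Let $B$ be a product of at most $L$ conditional expectations. If $f\ge0$, $Ef^p=1$ and $x:\Theta\to[0,1]$, then*

$$E[x(Bf)^p]\le\Gamma_L\big(E[xf^p]\big).$$

**Proof.** The claim holds when $B$ is the identity. Otherwise, write $B=B'E_M$ and argue by induction on $L$. Let $g=E_Mf$, $a=Eg^p$, $s=E[xf^p]$ and $t=E[xg^p]/a$. Since $g$ is a function of $\theta_M$,

$$a=E[fg^{p-1}]=E[xfg^{p-1}]+E[(1-x)fg^{p-1}]\le a^{1-1/p}H(s,t),$$

where we applied Hölder's inequality to each term. Hence, $a\le H(s,t)^p$. By the inductive hypothesis, $E[x(B'g)^p]\le a\Gamma_{L-1}(t)\le\Gamma_L(s)$. ∎

Our main result shows that Lemma 3 accounts for the entire limit on amplification.

**Proposition 1.** *For every $\delta\in(0,1)$, $p>1$ and depth profile,*

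$$\Lambda_p=(1-\delta)\max_s\left[\frac{\sum_k\Gamma_{L_k}(s_k)}{\sum_k\big(s_k^{1/p}-\delta\,\Gamma_{L_k}(s_k)^{1/p}\big)_+^p}\right]^{1/p},\tag{7}$$

*where $s$ ranges over probability vectors and division by zero gives $\infty$. In particular,*

$$\Lambda_p<\infty\quad\text{if and only if}\quad\sum_k\omega_{L_k}(p)<1.$$

*Moreover, $\Lambda_2$ is also the supremum of $\operatorname{sd}(h)/\operatorname{sd}(r)$.*

**Proof.** We show that $\|h\|_p/\|r\|_p$ is at most the right-hand side of (7) for every $r\ne0$. Applying this to $r-Er$ gives the upper bound.

By (3), $u\neq0$, so we can normalize $E|u|^p=1$. Partition $\Theta$ into sets $A_k$ such that $h=B_ku$ on $A_k$, and let $s_k=E[1_{A_k}|u|^p]$. Since $|B_ku|\le B_k|u|$, Lemma 3 gives

$$\|1_{A_k}h\|_p^p\le\Gamma_{L_k}(s_k).$$

Since $(1-\delta)r=u-\delta h$, the triangle inequality gives

$$(1-\delta)\|1_{A_k}r\|_p\ge\big(s_k^{1/p}-\delta\,\Gamma_{L_k}(s_k)^{1/p}\big)_+.$$

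Summing $p$-th powers over $k$ proves the claim. For $p=2$, the bound covers standard deviations because $\operatorname{sd}(h)\le\|h-Er\|_2$. Markets that approach the bound are constructed in the Appendix.

The numerator in (7) lies in $[1,K]$. The denominator is continuous, and it vanishes exactly when $s_k\le\omega_{L_k}(p)$ for all $k$. Such a probability vector exists if and only if the weights sum to at least one. ∎

To interpret the criterion, measure prices from a baseline and consider states in which $r=0$. A premium $h>0$ raises the true value there to $u=\delta h$. The premium can persist only if some consumer overestimates $u$ by the factor $1/\delta$. A type's weight is the largest share of $E|u|^p$ on which he can make an error of this size. Every state needs a buyer, so the premium can dispense with almost all support from fundamentals exactly when these shares can add up to one.

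### 3.1 An Illustrative Example with Nine Coarse Types

Let $\delta=\frac12$. A level $i\in\{0,\dots,N\}$ is drawn with probability proportional to $16^{-i}$. An index $\kappa$ is drawn independently and uniformly from $\{1,\dots,9\}$. The state variables are

$$\theta_k=i+1\{\kappa=k\},\qquad k=1,\dots,9.$$

Thus, eight indicators report the level correctly and one overstates it by a unit. Type $k$ attends only to $\theta_k$. Let $r=1\{i=N\}$, and denote the probability of this favorable event by $\varepsilon=15/(16^{N+1}-1)$.

We verify that $u=4^{i-N}$. A consumer whose indicator equals $j\in\{1,\dots,N\}$ assigns probability $\frac23$ to level $j-1$ and probability $\frac13$ to level $j$. At any level $i<N$, type $\kappa$ is therefore willing to pay $\frac23u+\frac13\cdot4u=2u$. At level $N$, he infers the level and is willing to pay $1$. The other types never offer more than $u$. Hence, $h=2u$ below the top level and $h=1$ at the top, and (3) holds. Adding rational consumers would change nothing, because $h\ge u$.

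Each level below the top contributes $4\varepsilon$ to $Eh^2$. It follows that

$$Eh^2=(4N+1)\varepsilon,\qquad Eh=\frac{8\cdot4^N-5}{3}\,\varepsilon\sim\sqrt{20\varepsilon/3}\quad\text{as }N\to\infty.$$

The ratio $\operatorname{Var}(h)/\operatorname{Var}(r)$ grows like $4N$. For $N=3$, the favorable event has probability $1/4369$, and its effect on the expected price is $169$ times its effect under rational expectations.

### 3.2 Characterization Results

When all types share a bound on depth, (7) simplifies.

**Corollary 1.** *Suppose $L_k=L$ for all $k$, and let $C=(K\Gamma_L(1/K))^{1/p}$. Then $\Lambda_p=(1-\delta)C/(1-\delta C)$ if $\delta C<1$, and $\Lambda_p=\infty$ otherwise. For $p=2$,*

$$C=\sqrt K\,\cos^{L+1}\!\left(\frac{\arccos(1/\sqrt K)}{L+1}\right).\tag{8}$$

**Proof.** Let $a^p$ be the numerator in (7). By concavity, $a\le C$. By the triangle inequality, the denominator is at least $(1-\delta a)_+^p$. Both inequalities bind when $s$ is uniform. Formula (8) follows from Lemma 2(iv). ∎

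For $\delta=\frac12$, the variance bound disappears when $C\ge2$. Evaluating (8) gives the following thresholds. The last column takes the supremum over $L$.

| Bound on depth | 1 | 2 | 3 or 4 | any fixed $L\ge5$ | none |
|---|---|---|---|---|---|
| Smallest $K$ with no variance bound | 9 | 7 | 6 | 5 | 4 |

For coarse types, $C=(1+\sqrt K)/2$. In this case, sharpness does not require us to choose the consumers' models. Any non-nested family will do.

**Corollary 2.** *Let $\delta=\frac12$, and fix $K\ge2$ coarse types $M_1,\dots,M_K\subseteq\{1,\dots,n\}$, none of which contains another. Over all finite environments with these $n$ variables,*

$$\sup\frac{\operatorname{sd}(h)}{\operatorname{sd}(r)}=\begin{cases}\dfrac{1+\sqrt K}{3-\sqrt K}&\text{if }K\le8,\\[2mm]\infty&\text{if }K\ge9.\end{cases}$$

We now turn from the volatility of prices to their level. Normalize $r\ge0$, for instance by measuring prices from the lowest rational-expectations price. Given a depth profile and a finitely supported distribution $F$ on $[0,\infty)$, let $\Pi(F)$ be the supremum of $Eh$ over markets in which $r$ has distribution $F$. Let $J$ be the number of types with $L_k\ge1$.

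**Proposition 2.**

*(i) If $J\delta<1$, then*

$$Er\le\Pi(F)\le\frac{1+J(1-\delta)}{1-J\delta}\,Er.$$

*(ii) If $J\delta>1$, there is a unique $p^*>1$ that solves*

$$\sum_k\omega_{L_k}(p^*)=1.\tag{9}$$

*There are constants $\gamma_1,\gamma_2>0$, depending only on $\delta$ and the depth profile, such that for every $F$,*

$$\gamma_1\int_0^\infty(1-F(t))^{1/p^*}dt\;\le\;\Pi(F)\;\le\;\gamma_2\int_0^\infty(1-F(t))^{1/p^*}dt.\tag{10}$$

Under rational expectations, the expected price is $\int(1-F(t))\,dt$. The integral in (10) is the rank-dependent expectation (Yaari (1987)) that replaces each tail probability $x$ with $x^{1/p^*}$. Thus, below the threshold $J\delta=1$, the effect of a rare favorable event is proportional to its probability. Above the threshold, the ratio between the two can grow without bound as the event becomes rarer.

The threshold depends only on the number of non-rational models, whereas the exponent also reflects their depth. For $K\ge3$ coarse types and $\delta=\frac12$, equation (9) becomes $(K-1)b_{p^*}=2^{p^*-1}$. The exponent $1/p^*$ is approximately $0.83$ for three types and exactly $\frac12$ for nine. The example of Section 3.1 therefore attains the largest possible order of overpricing.

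## 4 Causal Models of Unrestricted Depth

In this section we fix only the number of types, and describe every outcome that they can generate.

Let $(r,h)$ be a pair of random variables with finitely many values. We call the pair *attainable* if, for every $\xi>0$, it can be realized on the state space of a market with $K$ types, such that $r$ is the rational-expectations price and the equilibrium price is within $\xi$ of $h$ in every state. The types' depths may grow as $\xi$ shrinks.

**Proposition 3.** *Let $K\ge2$ and $u=(1-\delta)r+\delta h$. The pair $(r,h)$ is attainable if and only if, for every real $t$,*

$$E(h-t)_+\le K\,E(u-t)_+\qquad\text{and}\qquad E(t-h)_+\le E(t-u)_+.\tag{11}$$

In words, the upper tail of the price can be up to $K$ times as heavy as that of the true value, and its lower tail can be no heavier. There are no further restrictions. In particular, (11) is silent about the correlation between price and value. Its first inequality also gives an observer who knows the two distributions a lower bound on the number of models in the market.

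**Corollary 3.** *Let $F$ be a finitely supported distribution on $[0,\infty)$. Over markets with $K\ge2$ types of any depth in which $r$ has distribution $F$,*

$$\sup Eh=\int_0^\infty w(1-F(t))\,dt,\qquad w(x)=(1-\delta)\sum_{j\ge0}\delta^j\min\{1,K^{j+1}x\}.$$

**Proof.** For $x\in(0,1]$, let $T_x(f)=\min_t\{t+E(f-t)_+/x\}$. This is the mean of $f$ over the top $x$ of its distribution, and it is convex in $f$. By (11),

$$T_x(h)\le T_{x/K}(u)\le(1-\delta)T_{x/K}(r)+\delta T_{x/K}(h).$$

Iterating from $x=1$ gives $Eh\le(1-\delta)\sum_j\delta^jT_{K^{-j-1}}(r)$. Since $T_x(r)=\int_0^\infty\min\{1,(1-F(t))/x\}\,dt$, this is the stated bound.

For the converse, write $r=\chi(U)$, where $U$ is uniform on $(0,1)$ and $\chi$ is non-increasing. Define

$$\psi(x)=(1-\delta)\sum_{j\ge0}\delta^j\chi(x/K^j),$$

which is a non-increasing function with finitely many values. Set $h=\psi(U/K)$, so that $u=\psi(U)$. Then $h\ge u$, and $h$ is distributed as $u$ conditional on $U<1/K$. These two facts imply (11). The mean of $h$ equals the bound. ∎

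As $x\to0$, $w(x)$ has order $x$ if $K\delta<1$, order $x\log(1/x)$ if $K\delta=1$, and order $x^{\log(1/\delta)/\log K}$ if $K\delta>1$. For $\delta=\frac12$, the exponent is approximately $0.63$ with three types and $0.32$ with nine. By Section 2.1, Corollary 3 also gives the infimum of the expected add-on for every $K$ and every distribution of $S$ that satisfies (4). Proposition 4 in AS treats this question when only the mean of $S$ is fixed and the number of types is unlimited.

## 5 Other Market Structures

### 5.1 Many Small Cognitive Types

So far, any single type could buy the entire supply. If consumers hold many different models, a more natural assumption is that the price must be acceptable to a substantial share of the population. This share then plays the role of $1/K$.

**Proposition 4.** *Consider any finite number of types of depth at most $L$, with arbitrary population shares. Suppose that $u=(1-\delta)r+\delta h$, and that in every state, the types with $B_ku\ge h$ have total share at least $\tau$. If $\tau>\omega_L(p)$, then*

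$$\|(h-Er)_+\|_p\le\frac{(1-\delta)C}{1-\delta C}\,\|(r-Er)_+\|_p,\qquad C=\left(\frac{\Gamma_L(\tau)}{\tau}\right)^{1/p}.$$

**Proof.** Normalize $Er=0$, and let $\nu_k$ be the population shares. Choose $x_k:\Theta\to[0,1]$ such that $\sum_k\nu_kx_k\equiv\tau$, and $B_ku\ge h$ wherever $x_k>0$. If $u_+=0$, then $h_+=0$. Otherwise, normalize $Eu_+^p=1$. By Lemma 3 and concavity,

$$\tau Eh_+^p\le\sum_k\nu_kE[x_k(B_ku_+)^p]\le\sum_k\nu_k\Gamma_L\big(E[x_ku_+^p]\big)\le\Gamma_L(\tau).$$

Thus, $\|h_+\|_p\le C\|u_+\|_p\le C(1-\delta)\|r_+\|_p+C\delta\|h_+\|_p$. Finally, $\tau>\omega_L(p)$ implies $\delta C<1$. ∎

For instance, let $\delta=\frac12$ and $p=2$. If consumers are coarse and a share $\tau>\frac19$ of them always buy, upward price deviations obey a bound that is independent of the number of models. The cutoff $\frac19$ cannot be lowered. In the example of Section 3.1, we can scale down the fluctuations so that the volume of trade is almost constant, and give each type a mass just above this volume.

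### 5.2 A Dynamic Asset Market

In Eyster and Piccione (2013), the state follows a finite, irreducible Markov chain $Q$ with invariant distribution $\mu$. An asset pays a dividend $d(\theta)$, short sales are limited, and the gross interest rate is $R>1$. A trader's theory is a partition of the state space, with conditional expectation $E_k$. The equilibrium asset price solves

$$Rg=\max_kE_kQ(d+g).\tag{12}$$

Rational expectations imply $\operatorname{sd}(g)\le\operatorname{sd}(d)/(R-1)$, a variance bound in the tradition of Shiller (1981) and LeRoy and Porter (1981). We can give its exact counterpart for diverse theories.

**Proposition 5.** *Let $K\ge2$ and $C=(1+\sqrt K)/2$. Over all such markets with $K$ theories and non-constant dividends, the supremum of $\operatorname{sd}(g)/\operatorname{sd}(d)$ is $C/(R-C)$ if $R>C$. It is infinite if $R\le C$.*

**Proof.** Apply Lemma 3 to the sets on which each theory attains the maximum. By the concavity of $\Gamma_1$,

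$$\|\max_kE_kf\|_2\le C\|f\|_2\quad\text{for every }f.\tag{13}$$

Subtracting $Ed$ from $d$ shifts $g$ by a constant, so assume $Ed=0$. Since $Q$ does not increase the $L^2(\mu)$ norm, $R\|g\|_2\le C(\|d\|_2+\|g\|_2)$. This gives the upper bound.

When $Q$ is the identity, (12) is (3) with $\delta=1/R$ and $r=d/(R-1)$, so Corollary 1 gives the matching lower bound. The identity is a limit of irreducible chains that redraw the state from $\mu$ with small probability, and $g$ is continuous in $Q$. ∎

Thus, two theories eliminate every variance bound whenever the interest rate per period is at most $(\sqrt2-1)/2\approx20.7\%$.

## 6 Related Literature

The model, the Bellman equation and the monotonicity of prices in the set of types are due to AS. Eyster and Piccione (2013) obtain a similar monotonicity result for the dynamic market. Steiner and Stewart (2015) study the price distortions that coarse reasoning creates when trade is frequent. Ellis, Piccione and Zhang (2026) examine information aggregation when traders fit tree-shaped Bayesian networks to equilibrium data. To our knowledge, this literature does not contain sharp bounds in terms of the number and depth of the models.

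Spiegler (2020) identifies perfection as the property that keeps a DAG's forecasts unbiased. Eliaz, Spiegler and Weiss (2021) initiate the worst-case analysis of such models. For a single linear-Gaussian model, they find that the maximal false correlation is a power of a cosine. We borrow their use of junction trees in Lemma 1, and the equal division of an angle behind (8) is theirs as well. Our problem involves arbitrary finite distributions, several competing models, and a forecast variable that is determined in equilibrium.

The maximum of several conditional expectations has been studied under the heading of coherent opinions (see Burdzy and Pitman (2020)). Dubins and Pitman (1980) find its largest mean when the object of the forecasts is a fixed event. Cichomski and Osękowski (2022) find the sharp $L^p$ inequality for $K$ filtrations. For $p=2$ their constant is $1+\sqrt K$, twice the sharp constant for $K$ partitions in (13), and so it yields no equilibrium bound at $\delta=\frac12$. Their extremal example, which follows Grafakos and Montgomery-Smith (1997), is a power law on $K$ symmetric branches. It is a close relative of our depth-one construction.

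The first inequality in (11) is the argument of Lai and Robbins (1976) for maxima of dependent variables. The multiplication of tail levels in Corollary 3 also appears in bounds on nested risk measures (Xin and Shapiro (2012)). The sufficiency part of Proposition 3 uses the known fact that repeated conditioning can approximately rearrange a random variable (Cherny and Grigoriev (2007); see also Akcoglu and King (1996)). We include a proof of the version that we need.

Finally, the spread of a premium down a ladder of states recalls Rubinstein's (1989) e-mail game. The requirement that weights sum to less than one resembles the condition in the critical path theorem of Kajii and Morris (1997), which concerns the probability of common belief.

## 7 Conclusion

Unbiased individual forecasts discipline a competitive market only when there are few enough models, or when a large enough share of consumers must be persuaded to buy. This paper located the boundary, computed the maximal volatility on one side of it, and identified the power law that governs the maximal overpricing of rare events. We close with two comments on the scope of the results.

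*Constant pass-through*

The upper bounds do not depend much on this assumption. Let $\pi$ have any continuous distribution for which $E[\pi\mid\pi\ge x]$ is $\delta$-Lipschitz in $x$. Let $h$ and $r$ be interior equilibrium prices under the given types and under rational expectations, respectively. Then $u-r=\delta(\theta)(h-r)$ for some $\delta(\theta)\in[0,\delta]$. For any constant $a$, it follows that

$$|h-a|\le\max_kB_k\big(|r-a|+\delta|h-a|\big).$$

By monotonicity, $|h-a|$ is at most the solution of (3) with $|r-a|/(1-\delta)$ in place of $r$. The upper bounds in Propositions 1 and 2 therefore hold for every such equilibrium, with an extra factor $1/(1-\delta)$. We do not claim that they are sharp for each nonlinear supply function.

*Worst-case analysis*

Our lower bounds use specially constructed correlations among the state variables. They identify what can be guaranteed without knowing these correlations, and do not describe a typical environment. We have also left one case open. For bounded depth, Proposition 2 does not determine the order of overpricing when $J\delta=1$, although Corollary 3 bounds it from above.

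## Appendix: Omitted Proofs

### Lemma 1

We use two standard facts about perfect DAGs (Cowell et al. (1999), Spiegler (2020)). First, the maximal cliques can be arranged in a junction tree, in which the cliques that contain any given node form a subtree. Second, the subjective distribution agrees with the objective one on each clique, and it is Markov along the tree.

If $q$ and $\phi$ share a clique, the forecast is $E[q\mid\phi]=\bar q$, and we take $L=0$. Otherwise, let $C_0,\dots,C_L$ be a shortest path in the tree with $q\in C_0$ and $\phi\in C_L$. The separators $M_j=C_{j-1}\cap C_j$ contain neither $q$ nor $\phi$, and may be empty. Under the subjective distribution, $\phi,\theta_{M_L},\dots,\theta_{M_1},q$ is a Markov chain whose consecutive pairs have their objective distributions. The claim follows because $\phi$ reveals $\theta_{M_L}$ and $E[q\mid\theta_{M_1}]=E_{M_1}\bar q$. ∎

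### Lemma 2

(i) Joint continuity in $(s,p)$ follows from the maximum theorem. The chain of inequalities follows from $H\le1=H(s,s)$.

For concavity, let $G_L(a,b)=(a+b)\Gamma_L(a/(a+b))$ on $\mathbb R_+^2$, with $G_L(0,0)=0$. Then $G_L(a,b)$ is the maximum of $G_{L-1}(a',b')$ over $a',b'\ge0$, subject to

$$a'+b'\le a^{1/p}(a')^{1-1/p}+b^{1/p}(b')^{1-1/p}.\tag{14}$$

Indeed, with $s=a/(a+b)$ and $t=a'/(a'+b')$, the constraint reads $a'+b'\le(a+b)H(s,t)^p$. The right-hand side of (14) is jointly concave, so the constraint defines a convex set of quadruples. Since $G_0$ is linear, every $G_L$ is concave by induction. The concave function $\Gamma_L$ is maximized at $s=1$, so it is non-decreasing.

In (5), no $t<s$ does better than $t=s$. Nor does $t=1$, which yields $s\le\Gamma_{L-1}(s)$.

(ii) For $L=0$, take $\omega_0=0$ and $e_0=1-\delta^p$. For $L\ge1$, we have $\Gamma_L(0)\ge\max_tt(1-t)^{p-1}>0$. The concave function $\delta^p\Gamma_L(s)-s$ is thus positive at $0$ and negative at $1$. It has a unique zero, and a supporting line at this zero has negative slope. This gives (6). Uniqueness and joint continuity imply that the zero is continuous in $p$.

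(iii) The ordering follows from (i) and (ii). Scaling down $(a',b')$ preserves (14). Hence, $\delta^p\Gamma_1(s)\ge s$ if and only if (14) holds with $(a,b)=(s,1-s)$, $a'=\delta^{-p}s$ and some $b'$. This is equivalent to

$$s(\delta^{-p}-\delta^{1-p})\le\max_{b'\ge0}\big[(1-s)^{1/p}(b')^{1-1/p}-b'\big]=b_p(1-s).$$

Solving for $s$ gives the formula.

(iv) Write $s=\cos^2x$ and $t=\cos^2y$, with $x,y\in[0,\pi/2]$. Then $H(s,t)=\cos(x-y)$. By the concavity of $\log\cos$,

$$\cos(x-y)\cos^L(y/L)\le\cos^{L+1}\big(x/(L+1)\big),$$

with equality at $y=Lx/(L+1)$. The formula follows by induction. ∎

### Ladder markets

The lower bounds in Propositions 1 and 2 rest on a generalization of Section 3.1. Fix $p>1$, at least two depths $L_k$, and a strictly positive probability vector $(s_k)$. Given $\rho\in(1,2]$ and $N$, the *ladder* has states $(i,\kappa)$, where $i\in\{0,\dots,N\}$ and $\kappa$ indexes a type. The probability of $(i,\kappa)$ is proportional to $s_\kappa\rho^{-pi}$. Let $X=\rho^i$.

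**Lemma 4.** *There is $m\ge1$, independent of $\rho$ and $N$, with the following property. For each $\rho$, there are an integer $D\ge0$ with $\rho^D\le m$ and numbers $\lambda_k(\rho)$, such that for every $N$ the ladder supports types of depth at most $L_k$ for which:*

*(a) the value of $B_kf$ at level $i$ depends only on the values of $f$ at levels within $D$ of $i$;*

*(b) $B_kX=\lambda_k(\rho)X$ at every state $(i,k)$ with $D\le i\le N-D$.*

*Moreover, $\lambda_k(\rho)^p\to\Gamma_{L_k}(s_k)/s_k$ as $\rho\downarrow1$.*

**Proof.** Fix $k$, and write $s=s_k$ and $L=L_k$. If $L=0$, use the rational type and $\lambda_k=1$. Otherwise, Lemma 2(i) gives $s=t_0^*\le t_1^*\le\dots\le t_L^*<1$ such that

$$\Gamma_L(s)=t_L^*\prod_{j=1}^LH(t_{j-1}^*,t_j^*)^p.$$

Let $d_j$ be the smallest non-negative integer with $\rho^{pd_j}\ge t_j^*(1-s)/(s(1-t_j^*))$. Set

$$Z_j=s\rho^{pd_j}+1-s,\qquad t_j=s\rho^{pd_j}/Z_j.$$

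Then $d_0=0$, $Z_0=1$, each $\rho^{d_j}$ is bounded uniformly in $\rho$, and $t_j\to t_j^*$ as $\rho\downarrow1$.

Let $\theta_j=i+d_j1\{\kappa=k\}$. Add $\theta_1,\dots,\theta_L$ to the state variables, and give type $k$ the chain (2) through them. Each type gets his own such variables. Conditioning on $\theta_j$ mixes levels that are at most $d_j$ apart. Let $D$ be the largest value of $\sum_jd_j$ across types. Then (a) holds, and $\rho^D$ is bounded uniformly in $\rho$.

When $D\le i\le N-D$, none of the cells used in computing $B_kX$ at level $i$ is cut off by the ends of the ladder. On such cells, $\Pr(\kappa=k\mid\theta_j)=t_j$. Therefore,

$$E[\rho^{\theta_{j-1}}\mid\theta_j]=\rho^{\theta_j}\,\frac{s\rho^{d_{j-1}+(p-1)d_j}+1-s}{Z_j}=\rho^{\theta_j}H(t_{j-1},t_j)\left(\frac{Z_{j-1}}{Z_j}\right)^{1/p}.$$

Multiplying over $j$ gives $B_kX=\rho^{\theta_L}Z_L^{-1/p}\prod_jH(t_{j-1},t_j)$. When $\kappa=k$, we have $\rho^{\theta_L}Z_L^{-1/p}=(t_L/s)^{1/p}X$. This proves (b) with $\lambda_k(\rho)^p=(t_L/s)\prod_jH(t_{j-1},t_j)^p$, which has the stated limit. ∎

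On the ladder, let $\hat B$ be the linear operator that applies $B_\kappa$ in state $(i,\kappa)$. Define $V=(1-\delta)\sum_{j\ge0}\delta^j\hat B^j$. By (3), $h\ge\hat Bu$ and $u\ge(1-\delta)r+\delta\hat Bu$. Iteration gives

$$u\ge Vr,\qquad\text{and}\qquad f\le(1-\delta)g+\delta\hat Bf\ \text{ implies }\ f\le Vg.\tag{15}$$

This remains true if further types are present.

### Proposition 1

It remains to prove the lower bound. The expression maximized in (7) is continuous as a map into $(0,\infty]$, so it suffices to approach its value at each strictly positive $s$. Take the ladder for $s$, and let

$$r=(X-\delta\hat BX)_+/(1-\delta).$$

This function is positive at level $N$. By (15), $u\ge X$, and hence $h\ge\hat BX\ge0$.

All levels contribute equally to $EX^p$. Property (b) applies at all but at most $2D$ levels, and $r\le X/(1-\delta)$ everywhere. Consequently, as $N\to\infty$,

$$\liminf\frac{Eh^p}{EX^p}\ge\sum_ks_k\lambda_k(\rho)^p,\qquad\frac{Er^p}{EX^p}\to\frac{\sum_ks_k(1-\delta\lambda_k(\rho))_+^p}{(1-\delta)^p}.$$

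Letting $\rho\downarrow1$ shows that the supremum of $\|h\|_p/\|r\|_p$ is at least the value of (7) at $s$.

To pass to centered norms, add a state of probability $1-\xi$, in which $r=0$ and every state variable takes a new value. The price is zero in this state and unchanged elsewhere. As $\xi\to0$, the means of $h$ and $r$ are of order $\xi$, whereas their $L^p$ norms are of order $\xi^{1/p}$. Subtracting either mean thus has a vanishing effect on the ratio. This proves (7) and the claim about standard deviations. ∎

### Corollary 2

By Corollary 1, it suffices to replicate any market with $K$ types of depth at most one, using the given sets $M_k$. We use additive secret sharing.

In the original market, each $B_k$ conditions on a partition. Let $y_k$ label the cell of this partition, and let $y_0$ label the original state. Code all labels as residues modulo a large integer, and set $M_0=\{1,\dots,n\}$. For each $j=0,\dots,K$, independently, draw residues $(z_{j,l})_{l\in M_j}$ uniformly subject to their sum being $y_j$. Let the new variable $\theta_l$ list all the $z_{j,l}$ with $l\in M_j$.

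The new state determines $y_0$, and hence $r$. Type $M_k$ observes all the summands of $y_k$. For each $j\ne k$, he misses at least one summand, because $M_j\not\subseteq M_k$. The summands of $y_j$ that he does observe are uniform and independent of the original state. Thus, $E_{M_k}$ agrees with $B_k$ on functions of the original state, and the original price solves (3) in the new market. ∎

### Proposition 2

(i) Wherever a depth-zero type sets the price, $h=u=r$. Since $r,u\ge0$, it follows that $h\le r+\sum_{k:L_k\ge1}B_ku$. Hence, $Eh\le Er+J[(1-\delta)Er+\delta Eh]$. This is the upper bound. The lower bound was noted in Section 2.1.

(ii) By Lemma 2, the total weight is continuous in $p$. It tends to $J\delta>1$ as $p\downarrow1$, and to zero as $p\to\infty$. Thus, (9) has a solution. We prove (10) for an arbitrary solution $p$. Uniqueness then follows by applying (10) to events of vanishing probability.

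*Upper bound.* First let $r=1_Z$, where $\mu(Z)=\varepsilon$, so that $0\le u,h\le1$. Partition $\Theta$ into sets $A_k$ on which $h=B_ku$. Fix $t>0$, and let $f=(u-t)_+$. On $A_k$, we have $(h-t)_+\le B_kf$. Define

$$W=\delta^p(h-t)_+^p-f^p.$$

Lemma 3 and (6), applied to $f/\|f\|_p$, give

$$E[1_{A_k}W]\le-e_{L_k}\big(E[1_{A_k}f^p]-\omega_{L_k}(p)Ef^p\big).$$

This also holds if $f=0$. Divide by $e_{L_k}$ and sum over $k$. Since the weights sum to one,

$$\sum_kE[1_{A_k}W]/e_{L_k}\le0.\tag{16}$$

On $Z$, we have $W\ge-1$. Outside $Z$, we have $u=\delta h$, and therefore

$$W=(\delta h-\delta t)_+^p-(\delta h-t)_+^p\ge((1-\delta)t)^p\,1\{\delta h\ge t\}.$$

Substitute these bounds into (16), and take $t=\delta y$. For every $y\in(0,1]$, we obtain

$$\mu(h\ge y)\le\gamma\varepsilon y^{-p},\qquad\text{where }\gamma=1+\frac{\max_ke_{L_k}}{(\delta(1-\delta))^p\min_ke_{L_k}}.$$

Integrating $\min\{1,\gamma\varepsilon y^{-p}\}$ over $y$ yields $Eh\le\frac p{p-1}(\gamma\varepsilon)^{1/p}$.

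The equilibrium price is positively homogeneous in $r$. It is also subadditive. To see this, let $h'$ and $h''$ be the prices for $r'$ and $r''$. Their sum is at least $\max_kB_k[(1-\delta)(r'+r'')+\delta(h'+h'')]$, so it dominates the price for $r'+r''$. A general $r=\int_0^\infty1\{r>t\}\,dt$ is a finite positive combination of indicators. The upper bound in (10) follows.

*Lower bound.* Assume $F$ is not concentrated at zero. Build the ladder for the $J\ge2$ types with $L_k\ge1$, using $s_k=\omega_{L_k}(p)$. Then $\lambda_k(\rho)\to1/\delta$ for each of them. Let $Y$ be the largest value of $(1-F(t))^{-1/p}$ over $t\ge0$ with $F(t)<1$. Choose $\rho$ so close to one that

$$\delta\lambda_k(\rho)\ge1-(1-\delta)m/Y\quad\text{for all these types}.$$

Then choose $N$ so large that $\rho^N\ge mY$ and $\mu(X\ge2m)\ge\frac12(4m)^{-p}$. The latter is possible because $\rho\le2$ and $\mu(i\ge j)\to\rho^{-pj}$ as $N\to\infty$.

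Append $r$ to the state as a further variable with distribution $F$, comonotone with $i$ and independent of $\kappa$ given $i$. This does not affect the action of $B_k$ on functions of $(i,\kappa)$.

Consider an event $Z=\{r>t\}$ of probability $\varepsilon>0$, and let $y=\varepsilon^{-1/p}\le Y$. Since $\mu(X\ge y)\le y^{-p}=\varepsilon$, comonotonicity gives $\{X\ge y\}\subseteq Z$. Define

$$f=a\,(\min\{X,my\}-m)_+,\qquad a=\frac{1-\delta}{my}.$$

We claim that $f\le(1-\delta)1_Z+\delta\hat Bf$. Where $X\ge y$, this holds because $0\le f\le1-\delta$. Where $X\le m$, it holds because $f=0$. Where $m<X<y$, we have $D\le i\le N-D$, and $X\le my$ at all levels within $D$ of $i$. By Lemma 4,

$$\delta\hat Bf\ge a\big(\delta\lambda_\kappa(\rho)X-\delta m\big)\ge a(X-m)=f.$$

This proves the claim, so $V1_Z\ge f$ by (15).

Let $\gamma_1=\frac12(1-\delta)(4m)^{-p}$. If $y\ge2$, then $f\ge(1-\delta)/y$ on $\{X\ge2m\}$, so $E[V1_Z]\ge\gamma_1\varepsilon^{1/p}$. If $y<2$, the same bound follows from $V1_Z\ge(1-\delta)1_Z$. Since $V$ is linear,

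$$Eh\ge Eu\ge E[Vr]\ge\gamma_1\int_0^\infty(1-F(t))^{1/p}dt.$$

The constant $m$, and hence $\gamma_1$, does not depend on $F$. ∎

### Proposition 3

We first prove the rearrangement fact credited in Section 6.

**Lemma 5.** *Let $X$ and $Y$ be random variables on a finite probability space, with $EY=EX$ and $E(Y-t)_+\le E(X-t)_+$ for all $t$. For every $\xi>0$, some finite extension of the space carries a product $B$ of conditional expectations such that $\|BX-Y\|_\infty\le\xi$.*

**Proof.** The hypothesis says that $X$ is a mean-preserving spread of $Y$ in distribution. Hence, on a finite extension there is $X'$ with the distribution of $X$ and $E[X'\mid Y]=Y$ (Strassen (1965)). It suffices to approximate $X'$, and then to condition on $Y$.

The joint distribution of $(X,X')$ has equal marginals, so it is a mixture of uniform distributions on the edges of directed cycles. Draw the cycle as an additional variable. For each cycle, we obtain equally likely events on which $X'$ is a permutation of $X$. Permutations are products of transpositions, and conditional expectations do not increase uniform errors. It therefore suffices to approximately exchange the values of a function on two equally likely events, on each of which it is constant, while leaving it unchanged elsewhere.

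Using an independent index, split the events into equal pieces $a_1,\dots,a_N$ and $b_1,\dots,b_N$. Average the function over $a_i\cup b_j$ for each pair $(i,j)$ in lexicographic order. Then average it over each of the two events. The result is a doubly stochastic $2\times2$ transformation of the two values.

Follow a unit of mass that starts in $a_i$, and so enters step $(i,1)$. From any step $(i',j)$, it proceeds to $(i'+1,j)$ or $(i',j+1)$ with equal probabilities. It ends in the second event if it makes $N-i+1$ moves of the first kind before $N$ moves of the second kind. By the law of large numbers, this probability tends to one, uniformly over $i\ge\zeta N$, for each $\zeta>0$. Thus, the transformation converges to the exchange as $N\to\infty$. ∎

*Necessity.* In equilibrium, Jensen's inequality gives $(h-t)_+\le\sum_kB_k(u-t)_+$ and $(t-h)_+\le B_1(t-u)_+$. Taking expectations yields (11), which is preserved under uniform limits.

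*Sufficiency.* Draw $\kappa$ uniformly from $\{1,\dots,K\}$, independently of $(r,h)$. For a constant $z$, let $Y_k=h$ if $\kappa=k$, and $Y_k=\min\{h,z\}$ otherwise. Then $\max_kY_k=h$.

The second inequality in (11), at large $t$, implies $Eh\ge Eu$. The mean of $Y_k$ is continuous in $z$, equals $Eh$ for large $z$, and tends to $-\infty$ as $z\to-\infty$. Choose $z$ such that $EY_k=Eu$.

For $t\ge z$, we have $E(Y_k-t)_+=E(h-t)_+/K\le E(u-t)_+$. For $t\le z$, we have $E(t-Y_k)_+=E(t-h)_+\le E(t-u)_+$. Since the means are equal, this again gives $E(Y_k-t)_+\le E(u-t)_+$.

By Lemma 5, there are operators $B_k$ on a common finite extension with $\|B_ku-Y_k\|_\infty\le(1-\delta)\xi$. Make each partition that $B_k$ uses into a state variable, and give type $k$ the chain (2) through these variables. The contraction that defines the equilibrium price then moves $h$ by at most $(1-\delta)\xi$. Its fixed point is therefore within $\xi$ of $h$. ∎

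### Full support and one-to-one fundamentals

Given a market, extend $r$ to the entire product set without enlarging its range. Mix $\mu$ with a vanishing multiple of the uniform distribution, and perturb $r$ by a vanishing amount so that it is one-to-one.

At each original state, the transition probabilities of every $E_M$ converge to the original ones, which are concentrated on the original states. The same is then true of every $B_k$. Prices are uniformly bounded. By (3), the largest price change over the original states is at most $\delta$ times itself, plus a vanishing term. Prices therefore converge on these states, while the new states have vanishing probability.

Consequently, the two restrictions of AS do not change any amplification factor. Constructions that prescribe the distribution of $r$ remain valid up to an arbitrarily small perturbation of this distribution. ∎
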